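# TWO NEAREST NEIGHBORS SUFFICE FOR CONSISTENT RANDOMIZED ALLOCATION IN A MULTI-ARMED BANDIT PROBLEM WITH COVARIATES

Claude

*Autonomous unpublished manuscript*

Nearest neighbor allocation for a bandit problem with covariates is usually made consistent by letting the number of neighbors grow. We ask how many neighbors are really needed and show that the answer is two. In every dimension and for any number of arms, there is a strongly consistent rule that always applies the same randomized function to the new covariate and to the covariates, arms and rewards of the two nearest earlier plays. It keeps no estimates and is not told the time. No rule based on one neighbor is consistent in the same generality. The price of a fixed number of neighbors is speed: the worst-case relative loss after $n$ plays is at least of order $(\log n)^{-1/2}$.

*Key words and phrases.* Multi-armed bandits, randomized allocation, nearest neighbors, finite memory, strong consistency.

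**1. Introduction.** One of the basic facts about nearest neighbor methods is that the number of neighbors has to grow. With a fixed number the risk generally stays above the Bayes risk [Cover and Hart (1967)], while with a suitably growing number it converges to it [Stone (1977)]. Yang and Zhu (2002) brought these methods to bandit problems with covariates. Their rule finds the $N_n$ earlier covariates closest to the new one, averages the rewards there arm by arm, and pulls each apparently inferior arm with probability $\pi_n\downarrow0$. They proved strong consistency when $N_n/n\to0$ and $N_n\pi_n^2/\log n\to\infty$. Later nearest neighbor rules, such as those of Guan and Jiang (2018) and Reeve, Mellor and Brown (2018), come with rates of convergence and also use unboundedly many neighbors. Pasteris, Hicks and Mavroudis (2023) search for only one neighbor per round, but compute the arm from weights that summarize the whole history.

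The rule of Yang and Zhu has a feature with no counterpart in regression. The neighbors are selected without regard to the arms pulled there, so each neighbor shows an earlier *decision* as well as a reward. That decision was based on other neighbors, and it can carry information from far outside the current neighborhood. The usual reason for letting $N_n\to\infty$ therefore does not apply. In this work we determine the smallest number of neighbors for which a strongly consistent rule exists.

Section 2 formulates the question and compares it with earlier work on finite memory. Section 3 constructs a rule with two neighbors, and Section 4 proves its consistency. Section 5 shows that one neighbor is not enough, and Section 6 bounds the speed attainable with any fixed number. Section 7 concludes. The geometric lemmas are proved in the Appendix.

**2. Problem setup.** There are $\ell\ge2$ arms. The covariates $X_1,X_2,\ldots$ are independent with density $p$ on $[0,1]^d$. At play $j$, arm $i$ would give the reward
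$$Y_{i,j}=f_i(X_j)+\varepsilon_{ij},$$
where the errors have mean 0 and are independent of each other and of the covariates. The functions $f_i$, the density $p$ and the error distributions are unknown. An allocation rule $\delta$ chooses an arm $I_j$ after seeing $X_j$, and the play leaves the *record* $(X_j,I_j,Y_{I_j,j})$. Put $f^*=\max_if_i$. Following Yang and Zhu (2002), we call $\delta$ *strongly consistent* if
$$R_n(\delta)=\frac{\sum_{j\le n}f_{I_j}(X_j)}{\sum_{j\le n}f^*(X_j)}\to1\qquad\text{a.s.}$$

Fix $N\ge1$. The *parents* of play $n$ are the $N$ earlier plays whose covariates are closest to $X_n$ in Euclidean distance, or all earlier plays if $n\le N$. Ties have probability 0. The *ancestors* of $n$ are $n$ itself, its parents, their parents and so on. They are determined by the covariates. Randomization is supplied by independent uniform variables $U_1,U_2,\ldots$ on $(0,1)$.

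DEFINITION. An *$N$-neighbor rule* chooses $I_n$ as a measurable function of $n$, $X_1,\ldots,X_n$, $U_n$ and the records of the parents of $n$. It is *stationary* if, for all $n>N$, $I_n$ is one and the same function of $X_n$, $U_n$ and the records of the parents alone.

REMARK 1. After its initial round, the rule of Yang and Zhu with $N_n\equiv N$ is an $N$-neighbor rule. Our positive result is for the narrow class of stationary rules, and our negative results are for the whole class.

REMARK 2. A record contains no counter, running mean or time stamp. Seeing the arms is essential. A rule shown the rewards of *all* arms at $N$ neighbors, but not the decisions made there, faces a testing problem with bounded sample size and cannot be consistent in general.

The closest earlier results concern finite memory without covariates. Robbins (1956) asked how well one can play when only the last few arms and outcomes are remembered. For two Bernoulli arms, Cover (1968) found a consistent time-dependent rule that remembers two plays, while Cover and Hellman (1970) showed that time-invariant finite memory is not enough. For agents on a line who test two known hypotheses with bounded likelihood ratios, Drakopoulos, Ozdaglar and Tsitsiklis (2013) proved that time-dependent rules can learn from two predecessors but not from one. From this literature we borrow the idea that a challenger must pass a long run of tests.

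Three things are different here: (1) the best arm is an unknown function of the covariate; (2) the records seen are selected by a random geometry, so a test cannot be scheduled, and many later plays may read its intermediate results; and (3) our rule is time-invariant.

**3. Proposed strategy.** Most plays will *copy* a parent, that is, pull the arm that the parent pulled. Occasionally a play proposes a random arm, which is allowed to spread only after a run of tests. The distance to the second parent serves as a clock, and remote digits of the covariates assign roles to the plays.

The rule uses positive integers $M_m$ and $J_m$, $m\ge2$, chosen in Section 4. Divide the positive integers into consecutive intervals, called *epochs*: first $J_2$ epochs of order 2, then $J_3$ epochs of order 3, and so on. With $M=M_m$, an epoch of order $m$ has the form $[v-10M^2,v+10M^2)$. Its *scale* is $r=2^{-v}$ and its *band* is $[2^{-5M}r,2^{5M}r]$. Different epochs have disjoint bands. For such an epoch, let
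$$\theta_i=M^{-(2dm+3)(2d+2)^{m-i}},\quad 1\le i\le m,\qquad W=\theta_1\prod_{l=2}^m\theta_l^{2d+1}.$$
The exponents are chosen so that
$$\theta_i=M^{-(2dm+3)}\prod_{l=i+1}^m\theta_l^{2d+1}.\tag{1}$$
The *label* of a point $x=(x_1,\ldots,x_d)$ is the smallest $i\le m$ for which the fractional part of $2^{4M}x_1/r$ is less than $\theta_i$. It is $m+1$ if there is no such $i$. The label of a play is that of its covariate. Finally, let $\mathbf e=(1,0,\ldots,0)$, and let $\psi_m(y)$ be $\frac12+\frac{y}{2\sqrt m}$ truncated to $[0,1]$.

Set $I_1=I_2=1$. For $n\ge3$, let $n'$ be the nearer parent, $n''$ the other one, and $\rho_n=\|X_n-X_{n''}\|$.

STEP 1. Read the clock. If $\rho_n$ lies in no band, copy $n'$. Otherwise continue, using the parameters and labels of the epoch whose band contains $\rho_n$.

STEP 2. Propose. If $n$ has label 1 and $r\le\rho_n\le2^Mr$, pull the random arm $\lceil\ell U_n\rceil$.

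STEP 3. Test. Suppose that $n$ has label $i\in\{2,\ldots,m\}$, $n''$ has label $i-1$, $n'$ has label $m+1$, and
$$\|X_{n'}-X_{n''}-r\mathbf e\|\le\theta_ir,\qquad\|X_n-X_{n''}-2r\mathbf e\|\le\theta_ir.\tag{2}$$
Then copy $n''$ if $U_n\le\psi_m(Y_{I_{n''},n''})$, and copy $n'$ if not.

STEP 4. Copy. In all remaining cases, copy the parent with the larger value of $\min(\text{label},m)$, taking $n'$ in case of a tie.

This is a stationary two-neighbor rule, which we denote by $\delta^*$.

A proposed arm travels along a nearly straight row of plays with labels $1,2,\ldots,m$. Between them sit ordinary plays that hold the incumbent arm. Step 4 ignores the proposal until it reaches label $m$. The danger is that a later play has *both* parents among the plays holding the proposal and adopts it prematurely. Condition (2) prevents this, because a ball of moderate radius containing two of them also contains an ordinary play in between. Incomplete rows vastly outnumber complete ones, so every other accident must be rarer than the completion of the rest of the row. This is the purpose of (1).

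**4. Consistency of the proposed strategy.**

ASSUMPTION 1. Each $f_i$ is continuous and nonnegative, and $Ef^*(X_1)>0$.

ASSUMPTION 2. The density $p$ is bounded above and away from 0 on $[0,1]^d$.

ASSUMPTION 3. $\sup_{i,j}E\varepsilon_{ij}^2<\infty$.

The first two assumptions are those of Yang and Zhu (2002). The third is weaker than their Bernstein condition.

Let $C_m$ be the constant in Lemma 2 of Section A.3, which depends only on $d$ and $m$. Choose increasing integers $M_m\ge m^23^mC_m^2$, write $W_m$ for the resulting value of $W$, and put
$$T_m=\lceil m3^mC_m/W_m\rceil,\qquad J_m=100(T_m+T_{m+1}+2)M_{m+1}^2.\tag{3}$$
The rule $\delta^*$ then depends only on $d$ and $\ell$.

THEOREM 1. *The stationary two-neighbor rule $\delta^*$ is strongly consistent whenever Assumptions 1–3 hold.*

We need some terminology. Let $\nu_u=2^{du}$. Play $j$ has *generation* $u$ if $\nu_u<j\le\nu_{u+1}$, and it *belongs* to the epoch containing $u$. The rule does not know $u$, but $\rho_j$ is typically of order $2^{-u}$.

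A *chain* of an epoch of order $m$ is a sequence of plays $c_1,\ldots,c_i$ that belong to the epoch and have $\rho_{c_l}$ in its band, such that $c_1$ proposes and each later $c_l$ tests with $c_l''=c_{l-1}$. Thus $c_l$ has label $l$. The chain is *complete* if $i=m$. A complete chain that proposes arm $b$ *succeeds* if
$$U_{c_l}\le\psi_m(Y_{b,c_{l-1}})\qquad\text{for }2\le l\le m.$$

PROOF OF THEOREM 1. Fix $\epsilon>0$. We first show that a late play is nearly optimal with high probability, whatever happened in the distant past.

Number the epochs consecutively. Let $n$ belong to epoch $t_1$, of order $m+1$, so that $m\to\infty$ with $n$. Let $t_0$ be the largest index such that the epochs $t_0,\ldots,t_1-1$ include $T_\mu$ epochs of order $\mu$ for some $\mu\in\{m,m+1\}$. Call the epochs $t_0-1,\ldots,t_1$ the *window*. It has at most $T_m+T_{m+1}+2$ epochs, all of order $m$ or $m+1$, and at most $T_\mu+2$ of each order $\mu$. If $u$ is the generation of $n$, then by (3) the total length of the window is at most $u/100$.

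Let $u_0\ge0.99u$ be the first element of epoch $t_0$, and put $k_n=\nu_{u_0}$ and $\eta_n=n^{-0.9/d}$. Let $\Omega_n$ be the event that

(i) every ancestor $j>k_n$ of $n$ satisfies $\|X_j-X_n\|+\rho_j\le\eta_n$; and

(ii) for every assignment of arms to plays $1,\ldots,k_n$, continuing with $\delta^*$ gives $f_{I_n}(X_n)\ge f^*(X_n)-\epsilon$.

We claim that $P(\Omega_n)\to1$. Condition on $X_n=x$, an interior point of the cube. Section A.2 defines, in terms of the covariates, when an epoch is *good*, its *core*, and an event $G$. For large $n$, Lemma 2 applies to every epoch of the window. The probability that one of them is not good is therefore at most
$$\sum_{\mu=m}^{m+1}(T_\mu+2)C_\mu W_\mu/M_\mu\le12/m.$$
The probability that the core of epoch $t_1$ contains a play of label 1 also tends to 0, by Lemma 2(iii). The set of $x$ that have label 1 for epoch $t_1$ has volume tending to 0. Exclude these three cases.

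Property (R1) of a good epoch, applied at $u_0$, bounds the left side in (i) by $3M_{m+1}2^{-u_0}$. Since $M_{m+1}\le u$, this is at most $\eta_n$ for large $n$. So (i) holds.

By Lemma 3 in Section A.4, the covariates determine certain *active* complete chains of ancestors in the epochs $t_0,\ldots,t_1-1$. There is at most one in each epoch, and there is one whenever $G$ holds. If any of them succeeds, then $I_n$ is the arm proposed by the last one that does, whatever the arms at plays $1,\ldots,k_n$.

Given the covariates, the proposals and outcomes of different chains are independent. For any $Y$,
$$\Big|E\psi_\mu(Y)-\frac12-\frac{EY}{2\sqrt\mu}\Big|\le\frac{EY^2}{2\mu}.$$
The active chains lie within $\eta_n$ of $x$. Hence, by Assumptions 1 and 3, an active chain of order $\mu$ proposes $b$ and succeeds with conditional probability
$$\frac1\ell\prod_{l=1}^{\mu-1}\frac12\Big(1+\frac{f_b(x)+o(1)}{\sqrt\mu}\Big)=\frac{2^{1-\mu}}\ell\exp\{\sqrt\mu\,(f_b(x)+o(1))\},\tag{4}$$
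uniformly over chains and arms. For large $n$, it thus succeeds with probability at least $3^{-\mu}$. Given success, its proposal satisfies $f_b(x)<f^*(x)-\epsilon$ with probability at most $\ell e^{-\epsilon\sqrt m/2}$. By independence, the same bound holds for the last successful chain.

The events $G$ of different epochs are independent, and Lemma 2(ii) bounds their probabilities from below. For the order $\mu$ in the definition of $t_0$, the probability that no excluded case occurs and yet no active chain succeeds is therefore at most
$$(1-3^{-\mu}W_\mu/C_\mu)^{T_\mu}\le e^{-\mu}.$$
Integrating over $x$ proves the claim.

We now pass to almost sure convergence. Put $\zeta_j=(X_j,U_j,\varepsilon_{1j},\ldots,\varepsilon_{\ell j})$. Because of (i), whether $\Omega_n$ occurs can be decided from the pairs $(j,\zeta_j)$ with $j\le n$ and $\|X_j-X_n\|\le\eta_n$. Let $V_s$ count the $n\in(2^s,2^{s+1}]$ for which $\Omega_n$ fails, so that $EV_s=o(2^s)$.

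Let $V_s^{(j)}$ be the count after $\zeta_j$ is replaced by an independent copy. Apart from $n=j$, only terms with $X_n$ within $\eta_{2^s}$ of the old or the new $X_j$ can change. Thus $E(V_s-V_s^{(j)})^2=O(2^{0.2s})$. The Efron–Stein inequality [Boucheron, Lugosi and Massart (2013), Theorem 3.1] gives
$$\operatorname{Var}V_s\le\frac12\sum_{j\le2^{s+1}}E(V_s-V_s^{(j)})^2=O(2^{1.2s}).$$
By Chebyshev's inequality and the Borel–Cantelli lemma, $V_s=o(2^s)$ a.s. So the proportion of plays with $f_{I_j}(X_j)<f^*(X_j)-\epsilon$ tends to 0 a.s. Since $\epsilon$ is arbitrary, the $f_i$ are bounded and $n^{-1}\sum_{j\le n}f^*(X_j)\to Ef^*(X_1)>0$ a.s., we obtain $R_n(\delta^*)\to1$ a.s. □

**5. Allocation with one neighbor.** For $1\le a\le\ell$, let $P_a$ be the model with uniform covariates and Bernoulli rewards in which $f_a\equiv2/3$ and $f_b\equiv1/3$ for $b\ne a$. These models satisfy Assumptions 1–3.

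THEOREM 2. *Every one-neighbor rule $\delta$ satisfies $\sum_{a=1}^\ell E_a(1-R_n(\delta))\ge1/9$ for all $n$. In particular, it fails to be strongly consistent under some $P_a$.*

REMARK. The underlying principle, that $\ell$ memory states cannot resolve $\ell$ hypotheses, goes back to Koplowitz (1975).

PROOF OF THEOREM 2. Condition on the covariates and put
$$\beta_n=\ell-\sum_b\max_aP_a(I_n=b)\le\sum_aP_a(I_n\ne a).$$
Then $\beta_1=\ell-1\ge1$. For $n\ge2$, let $j$ be the parent of $n$ and let $\alpha_{ab}=P_a(I_j=b)$. Let $q_{ab}(y)\in\{1/3,2/3\}$ be the probability under $P_a$ that arm $b$ gives reward $y\in\{0,1\}$. The law of $I_n$ given $(I_j,Y_{I_j,j})$ does not depend on $a$, so
$$\beta_n\ge\ell-\sum_{b,y}\max_a\alpha_{ab}q_{ab}(y)=\sum_{b,y}\min_{a_0}\sum_{a\ne a_0}\alpha_{ab}q_{ab}(y).\tag{5}$$
Since $\beta_j=\sum_b\min_{a_0}\sum_{a\ne a_0}\alpha_{ab}$, this gives $\beta_n\ge\frac23\beta_j$.

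Suppose now that $\beta_j\le1/3$. For each $b$, the largest $\alpha_{ab}$ is then at least $2/3$ and the others are at most $1/3$. The same index therefore attains the maximum in (5) for both values of $y$, and $\beta_n\ge\beta_j$.

By induction, $\beta_n\ge2/9$ for all $n$. Under $P_a$, the quantity $1-R_n(\delta)$ is half the proportion of plays with $I_j\ne a$. This proves the inequality, and the last assertion follows by bounded convergence. □

**6. Rates with a fixed number of neighbors.** The rule $\delta^*$ is extremely slow, and we claim no rate for it. Slow convergence is unavoidable even for constant mean functions. Let $0<\Delta\le1$. For $a=1,2$, let $Q_a$ be the model with uniform covariates and standard normal errors in which $f_a\equiv1+\Delta$ and $f_b\equiv1$ for $b\ne a$.

THEOREM 3. *There is a constant $C=C(d,N)$ such that every $N$-neighbor rule $\delta$ satisfies*
$$\max_{a=1,2}E_{Q_a}(1-R_n(\delta))\ge\frac\Delta8\,n^{-C\Delta^2},\qquad n\ge3.$$
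*For $\Delta=(\log n)^{-1/2}$, the right side is a constant multiple of $(\log n)^{-1/2}$.*

PROOF. Let $j\le n$. Given the covariates, the records of the ancestors of $j$ can be generated in order of time without reference to any other play. Each of their rewards adds at most $\Delta^2/2$ to the Kullback–Leibler divergence between $Q_1$ and $Q_2$. By (7) in Section A.1, the divergence $D$ between the two laws of $I_j$ is thus at most $C\Delta^2\log n$. The Bretagnolle–Huber inequality [Lattimore and Szepesvári (2020), Theorem 14.2] gives
$$Q_1(I_j\ne1)+Q_2(I_j=1)\ge\tfrac12e^{-D}.$$
Each wrong pull adds at least $\Delta/(2n)$ to $1-R_n(\delta)$. Summing over $j$ gives the result. □

**7. Conclusions.** In the nonparametric setting of Yang and Zhu (2002), the least number of neighbors that permits strongly consistent allocation is exactly two. The arms pulled earlier provide the memory, and the growing density of the covariates provides the clock. Letting the number of neighbors grow is necessary for polynomial worst-case rates, but not for consistency.

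Two questions remain. We do not know the best rate attainable with $N$ fixed. Also, $\delta^*$ makes essential use of the positions of the two neighbors, and we do not know whether a bounded number suffices for a rule that sees only the time and the neighbors' arms and rewards.

## APPENDIX

We fix a play $n$ and condition on its covariate, written $x$. "Ancestor" means ancestor of $n$. It is convenient to let $X_n,X_{n+1},\ldots$ denote further independent draws from $p$. They enter some auxiliary events but do not affect plays $1,\ldots,n$.

Let $B(x,h)$ be the closed ball of radius $h$ about $x$, intersected with the cube. A play is said to lie in a set if its covariate does. Let $\mathcal A(k)$ consist of $n$ and the parents of all ancestors $j>k$. It contains all ancestors $j>k$, and it equals $\{n\}$ when $k\ge n$.

**A.1. A probability bound on the spread of the ancestors.** The following path-counting argument, and the empty shell in Section A.2, adapt arguments for nearest neighbor coloring by Preater (2009) and Basdevant, Blanc, Curien and Singh [(2023), Lemma 2.1]. Here $N$ is arbitrary and $\gamma=2^{-1/(2d)}$.

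LEMMA 1. *Let $k$ be even, $0<h\le\sqrt d$ and $H=hk^{1/d}$. Suppose that the $X_j$, $j>k/2$, are independent with densities between $1/K$ and $K$ on $B(x,h)$. For each integer $S\ge1$ there is an event $F(k,h,S)$, determined by the $X_j$ with $k/2<j\le2^Sk$, on which*
$$\mathcal A(2^Sk)\subset B(x,\gamma^Sh)\quad\text{implies}\quad\mathcal A(k)\subset B(x,h).$$
*It fails with probability at most $C\exp(-H^{1/4}/C)$, where $C=C(d,N,K)$.*

PROOF. For $s\ge0$, put $k_s=2^sk$, $h_s=\gamma^sh$ and
$$H_s=h_sk_s^{1/d}=2^{s/(2d)}H,\qquad\sigma_s=H_s^{1/(2d+2)}k_s^{-1/d},\qquad l_s=\lfloor(1-\gamma)h_s/\sigma_s\rfloor.$$
We may assume that $H$ is large. Let $F$ be the event that, for each $s<S$,

(i) every point of $B(x,h_s)$ is within $\sigma_s$ of at least $N$ of the $X_j$ with $k_s/2<j\le k_s$; and

(ii) there are no indices $k_{s+1}\ge j_1>\cdots>j_{l_s}>k_s$ with all $X_{j_i}$ in $B(x,h_s)$ and consecutive distances at most $\sigma_s$.

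Assume $F$ and $\mathcal A(k_{s+1})\subset B(x,h_{s+1})$. Any other member of $\mathcal A(k_s)$ ends a path $j_0,j_1,\ldots,j_l$ of successive parents with $j_0\in\mathcal A(k_{s+1})$ and $k_s<j_{l-1}\le j_0\le k_{s+1}$. By (i) and induction, the first $\min(l,l_s)$ steps have length at most $\sigma_s$ and stay in $B(x,h_s)$. By (ii), $l\le l_s$. Hence $\mathcal A(k_s)\subset B(x,h_s)$, and the implication follows by iteration.

To bound the probability, cover $B(x,h_s)$ by at most $CH_s^d$ balls of radius $\sigma_s/2$ centered in it. By convexity, each meets $B(x,h)$ in volume at least $\sigma_s^d/C$. Since $k_s\sigma_s^d\ge H_s^{1/4}$, the Chernoff bound shows that (i) fails with probability at most $CH_s^d\exp(-H_s^{1/4}/C)$. The expected number of sequences in (ii) is at most
$$\frac{k_s^{l_s}}{l_s!}\,Ch_s^d(C\sigma_s^d)^{l_s-1}\le CH_s^d\big(CH_s^{d/(2d+2)}/l_s\big)^{l_s}\le CH_s^de^{-l_s},$$
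because $l_s\ge H_s^{(2d+1)/(2d+2)}/C$. Summing over $s$ gives the bound. □

Taking $2^Sk\ge n$, we obtain, for all $u\ge1$ and $H\ge0$,
$$P\big(\mathcal A(\nu_u)\not\subset B(x,H2^{-u})\big)\le C\exp(-H^{1/4}/C).\tag{6}$$
Let $Z_H$ count the $j\le\nu_{u+1}$ with $X_j\in B(x,H2^{-u})$, so that $EZ_H^2\le CH^{2d}$ for $H\ge1$. The number of ancestors $j<n$ of generation $u$ is at most
$$\sum_{H=1}^\infty Z_H\,\mathbf 1\{\mathcal A(\nu_u)\not\subset B(x,(H-1)2^{-u})\}.$$
By (6) and the Cauchy–Schwarz inequality, its mean is bounded. Consequently,
$$E(\text{number of ancestors of }n)\le C\log(n+1).\tag{7}$$

**A.2. Good epochs.** From now on $N=2$. Fix an epoch of order $m$ and suppose that $1/m\le p\le m$. Constants $C$ may depend on $d$ and $m$ only. We assume that $M$ exceeds a constant of this kind, and $C_m$ in Lemma 2 is taken at least that large.

Call the epoch *regular* if, for each of its elements $u$,

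(R1) $\mathcal A(\nu_u)\subset B(x,M2^{-u})$; and

(R2) among $x$ and the points $X_j$, $j\le\nu_{u+1}$, any two in $B(x,M2^{-u})$ are more than $2^{-M-u}$ apart.

In a regular epoch, every ancestor $j$ of generation $u$ satisfies
$$2^{-M-u}<\rho_j\le2M2^{-u}.\tag{8}$$
If $u$ and $u-2M$ are both in the epoch, then (R2) at $u-2M$ gives
$$\|X_j-x\|>2^{M-u}\qquad\text{for all }j\le\nu_{u-2M+1}.\tag{9}$$
Combining this with (R1), we see that
$$\text{all members of }\mathcal A(\nu_u)\setminus\{n\}\text{ have generation greater than }u-2M.\tag{10}$$

Fix a power of two $H_0\ge1$ for which the bound in Lemma 1, with $K=2m$, is at most $1/2$. If $[w-2M,w+2M]$ lies in the epoch, put $h=H_02^{-w}$. Let $E_w$ be the event that $F(\nu_w,h,2dM)$ holds and no $X_j$ with $\nu_{w-2M}<j\le\nu_w$ lies in the shell $B(x,4h)\setminus B(x,h)$. It has the following property.

(C) *Suppose that the epoch is regular, $E_w$ holds and $n>\nu_w$. Let $z$ be the first play in $B(x,h)$. Then $z$ is an ancestor and $\nu_{w-2M}<z\le\nu_w$. For each $j\in\mathcal A(\nu_w)$ with $j\le\nu_w$, the path $j,j',(j')',\ldots$ passes through $z$.*

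Indeed, $M2^{-w-2M}\le\gamma^{2dM}h$, so (R1) at $w+2M$ and Lemma 1 give $\mathcal A(\nu_w)\subset B(x,h)$. This set has a member $j\le\nu_w$. By (9), $z>\nu_{w-2M}$ and the shell contains no play up to time $\nu_w$. A play in $B(x,h)$ with index in $(z,\nu_w]$ is within $2h$ of $z$, and more than $3h$ from every earlier play outside that ball. Its nearer parent is therefore in the ball, which proves (C).

The *core* of the epoch is the set of $j$ that have some generation $u\in[v-4M,v+4M]$ and satisfy $X_j\in B(x,M2^{-u})$. In a regular epoch, all ancestors $j<n$ of these generations are in the core, and by (8) they have $\rho_j$ in the band.

From now on, chains consist of ancestors other than $n$. A play that proposes or tests with the parameters of the epoch has $r\le\rho_j\le2^Mr$. If it is an ancestor of generation $u$ in the regular epoch, then (8) yields
$$v-2M<u\le v+M,\qquad j\le(4M/r)^d.\tag{11}$$

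Call the epoch *good* if it is regular, $E_w$ holds for some $w\in\{v-10Ms:1\le s<M\}$, and every chain $c_1,\ldots,c_i$ has the following two properties.

(a) It contains every member of the core whose label is at most $i$.

(b) If $i\ge2$, then $c_i>\theta_i^{1/2}r^{-d}$.

It remains to define $G$. Let $w^*=v+3+\log_2H_0$, for which $h=r/8$, and write $k^*=\nu_{w^*}=(8H_0/r)^d$. Let $G_0$ be the event that exactly $2m-1$ of the $X_j$ with $\nu_{w^*-2M}<j\le k^*/2$ lie in $B(x,4mr)$, and that their indices $c_1<s_2<c_2<\cdots<s_m<c_m$ satisfy these conditions:

- $c_1>k^*/4$ and $\|X_{c_1}-x+2(m-1)r\mathbf e\|\le r/16$;
- each $c_l$ has label $l$, and each $s_l$ has label $m+1$;
- for $2\le l\le m$, (2) holds with $(c_l,s_l,c_{l-1},l)$ in place of $(n,n',n'',i)$.

Put $G=G_0\cap E_{w^*}$. This event depends only on the $X_j$ whose indices belong to the epoch. On $G_0$, the listed points are within $r/8$ of
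$$x-(2m-2)r\mathbf e,\ \ldots,\ x-r\mathbf e,\ x,\tag{12}$$
respectively. In particular, the last lies in $B(x,h)$ and the others lie outside $B(x,4h)$.

**A.3. Probability bounds for one epoch.**

LEMMA 2. *There is $C_m\ge1$, depending only on $d$ and $m$, with the following property. If $M\ge C_m$, $1/m\le p\le m$ and $x$ is at distance at least $4mr$ from the boundary of the cube, then*

(i) *$P(\text{the epoch is not good})\le C_mW/M$;*

(ii) *$P(G)\ge W/C_m$;*

(iii) *$P(\text{some member of the core has label }1)\le C_m/M$.*

PROOF. Labels are periodic in the first coordinate with period $2^{-4M}r$. In a Euclidean ball of at least that radius, labels at most $i\le m$ occupy a fraction at most $C\theta_i$ of the volume. In a ball of radius at least $\theta_1r$, label $i$ occupies a fraction at least $\theta_i/C$, and label $m+1$ at least one half. Thus the expected number of core members with label at most $i$ is at most $CM^{d+1}\theta_i$. This proves (iii).

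By (6) and a union bound over pairs of points, regularity fails with probability at most
$$CM^2\big(e^{-M^{1/4}/C}+M^d2^{-dM}\big).$$
The shell in $E_w$ has probability at most $C/\nu_w$, so the required points all avoid it with probability at least $1/C$. Given this, the covariates remain independent with densities in $[1/m,2m]$ on $B(x,h)$. Lemma 1 gives $P(E_w)\ge1/C$. The $M-1$ events $E_{v-10Ms}$ involve disjoint sets of indices, so they all fail with probability at most $(1-1/C)^{M-1}$. Since $W$ is a fixed negative power of $M$, both failure probabilities are at most $CW/M$.

Suppose that the epoch is regular and (a) fails for a chain of length $i$ and a core member $j$. The indices $c_1,c_2',c_2,\ldots,c_i',c_i,j$ are distinct, as their labels and positions show. We bound the expected number of such tuples by choosing the entries in this order.

- The core member $c_1$ contributes a factor $CM^{d+1}\theta_1$.
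- By (2) and (11), $c_l'$ contributes $CM^d\theta_l^d$.
- The play $c_l$, whose label is also prescribed, contributes $CM^d\theta_l^{d+1}$.
- The core member $j$ contributes $CM^{d+1}\theta_i$.

By (1), the product is at most
$$CM^{2di+2}\,\theta_i\,\theta_1\prod_{l=2}^i\theta_l^{2d+1}\le CW/M.$$
If (b) fails instead, there is no entry $j$, but both $c_i'$ and $c_i$ are at most $\theta_i^{1/2}r^{-d}$. This supplies the factor $\theta_i$, and the same bound holds. Summing over $i$ proves (i).

For $G_0$ there are at least $r^{-d(2m-1)}/C$ choices of indices, and they give disjoint events. For each choice, the required positions and labels have probability at least
$$C^{-1}\theta_1r^d\prod_{l=2}^m\theta_l(\theta_lr)^{2d}=C^{-1}Wr^{d(2m-1)}.$$
The remaining points avoid $B(x,4mr)$ with probability at least $1/C$. Thus $P(G_0)\ge W/C$. By (12), $G_0$ implies the requirements of $E_{w^*}$ on indices up to $k^*/2$. The other requirements are independent of $G_0$ and have probability at least $1/C$, as above. This proves (ii). □

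**A.4. The arm pulled after a run of good epochs.** The last lemma is deterministic.

LEMMA 3. *Let $n$ belong to epoch $t_1>t_0$, and suppose that the epochs $t_0-1,\ldots,t_1$ are good. Suppose also that, for epoch $t_1$, neither $x$ nor any member of the core has label 1. Then the covariates determine a family of complete chains, called active, with the following properties.*

(i) *Each of the epochs $t_0,\ldots,t_1-1$ has at most one active chain, and it has one if its event $G$ holds.*

(ii) *If some active chain succeeds, then $I_n$ is the arm proposed by the last one that does. This holds for arbitrary arms at the plays before epoch $t_0$.*

PROOF. *The clock is correct.* Let $j$ be an ancestor in epoch $t\ge t_0$. Property (R1) at the last element of epoch $t-1$ puts $\rho_j$ below all earlier bands. The lower bound in (8) and the monotonicity of $M_m$ put it above all later bands. So $j$ either copies $j'$ in Step 1 or uses the parameters of its own epoch.

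In each epoch $t\ge t_0$, take the smallest $w=v-10Ms$, $1\le s<M$, for which $E_w$ holds, and write $\kappa_t=\nu_w$. By (8), ancestors $j\le\kappa_t$ in this epoch have $\rho_j$ above the band, so they copy their nearer parent. If $n>\kappa_t$, let $z_t$ be the play given by (C). Then
$$I_j=I_{z_t}\qquad\text{for all }j\in\mathcal A(\kappa_t)\text{ with }j\le\kappa_t.\tag{13}$$
If $n\le\kappa_{t_1}$, put $z_{t_1}=n$. By (11) and the hypothesis on label 1, no ancestor in epoch $t_1$ proposes. In both cases, therefore, $I_n=I_{z_{t_1}}$.

Fix $t_0\le t<t_1$ and use the parameters of epoch $t$. We compare $I_{z_{t+1}}$ with $I_{z_t}$. Call an ancestor *current* if $\kappa_t<j\le z_{t+1}$. A parent of a current play is either current or covered by (13). Current plays in epoch $t+1$ copy their nearer parent. If epoch $t$ has no chain, then no current play proposes and $I_{z_{t+1}}=I_{z_t}$.

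Otherwise, let $c_1,\ldots,c_i$ be a longest chain. By (a) and (11), $c_1$ is the only current play that proposes. Call the members $c_l$ with $l<m$ *hidden*.

*No current play outside the chain copies a hidden play.* Let $j$ be such a current play with a hidden parent $c_l$. By (11), the generation of $j$ exceeds $v-2M$. It is less than $v+3M$, since otherwise (10) at $v+3M$ would contradict (11) for $c_l$. By (10) at $v-2M$, both parents of $j$ have generation greater than $v-4M$. Thus $j$ and its parents are in the core, and $\rho_j$ is in the band.

If $j$ tests, then $j''=c_l$ and $j$ has label $l+1$. This contradicts (a) when $l<i$, and maximality when $l=i$. So $j$ follows Step 4. If it copies a hidden parent, the other parent has no larger label and is in the chain by (a). It remains to exclude that the parents are $c_a$ and $c_b$ with $a<b$.

In that case, (b) applied to $c_1,\ldots,c_b$ gives $j>\theta_b^{1/2}r^{-d}$. By (8),
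$$\rho_j\le4Mr\theta_b^{-1/2}.$$
Let $\tau=1/(2(b-a))$ and $y=(1-\tau)X_{c_b}+\tau X_{c_a}$. From (2) and $\sum_{l\le b}\theta_l\le2\theta_b$, we get
$$\|X_{c_b}-X_{c_a}-r\mathbf e/\tau\|\le2\theta_br,\qquad\|X_{c_b}-X_{c_b'}-r\mathbf e\|\le2\theta_br.$$
Hence $\|y-X_{c_b'}\|\le3\theta_br$. Both parents are within $\rho_j$ of $X_j$, so
$$\|X_j-y\|^2\le\rho_j^2-\tau(1-\tau)\|X_{c_b}-X_{c_a}\|^2\le\rho_j^2-r^2/2.$$
Since $\theta_b\le M^{-7}$, it follows that
$$\|X_j-X_{c_b'}\|^2\le\rho_j^2-r^2\big(\tfrac12-24M\theta_b^{1/2}-9\theta_b^2\big)<\rho_j^2.$$
But $c_b'$ precedes $j$ and is not one of its parents, since its label is $m+1$. This contradicts the definition of $\rho_j$.

*The effect of the epoch.* If $i<m$, the whole chain is hidden. By induction on time, all other current plays pull $I_{z_t}$, and so $I_{z_{t+1}}=I_{z_t}$.

Suppose that $i=m$. By (a) and (11), no current play outside the chain tests, so each copies a parent determined by the covariates. Follow these copying links from $z_{t+1}$. They avoid the hidden plays and lead either to $c_m$ or to a play covered by (13). In the second case, $I_{z_{t+1}}=I_{z_t}$. In the first case, call the chain *active*; then $I_{z_{t+1}}=I_{c_m}$.

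The plays $c_l'$ are outside the chain and precede $c_m$, so they all pull $I_{z_t}$. If the chain succeeds, $c_m$ pulls the proposed arm. If not, the first failed test returns to $I_{z_t}$, and each later member of the chain sees that arm at both parents. We have shown that $I_{z_{t+1}}$ is the proposed arm when epoch $t$ has a successful active chain, and is $I_{z_t}$ otherwise. This proves (ii).

*The event $G$ produces an active chain.* Suppose that $G$ holds in epoch $t$, and use the notation of its definition. By (9), the listed plays are the only ones in $B(x,4mr)$ up to time $k^*/2$. By (12), $c_l'=s_l$ and $c_l''=c_{l-1}$ for $l\ge2$, so these plays test. Moreover, $c_m$ is the first play in $B(x,r/8)$. By (C) it is an ancestor, and hence so are all the listed plays.

The play $c_1$ has no predecessor in $B(x,4mr)$, so $\rho_{c_1}\ge r$. Its generation is at least $v$, so (8) gives $\rho_{c_1}\le2^Mr$. Thus it proposes, and $c_1,\ldots,c_m$ is a complete chain, unique by (a).

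Finally, follow the copying links from $z_{t+1}$ to the first play $j\le k^*$. It lies in $\mathcal A(k^*)$, so by (C) its path of nearer parents leads to $c_m$. The other plays on this path are core members outside the chain, and by (a) they have label $m+1$. Each of them therefore copies its nearer parent in Step 4. The copying links reach $c_m$, and the chain is active. □
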